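# A Graves–Lai Theorem for Bandits under Pure and Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured bandit, such as a matroid bandit, a learner picks one of finitely many actions for each of $n$ users, and feedback from one action can be informative about others. Without privacy, the best coefficient of $\ln n$ in the regret is given by the Graves–Lai program. We determine this coefficient under differential privacy. The class of environments is arbitrary, observations lie in compact spaces, and the true environment must have a unique optimal action and satisfy a regularity condition. Under $\varepsilon$-differential privacy, the coefficient is obtained by replacing the KL-divergence in the program with a clipped divergence. Under $(\varepsilon,\delta)$-differential privacy with $\delta=n^{-\beta}$, $\beta>0$, it is the value of a multi-stage program, provided that privacy is required for arbitrary lists of per-action outcomes. In that model, $\delta\le 1/n$ gives no improvement over pure privacy. For matroid bandits with independent Bernoulli weights we obtain a closed form: the optimal regret grows at the pure-privacy rate until round $1/\delta$ and at the non-private rate afterwards. The results are asymptotic, and we make no claim of computational efficiency.

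## 1 Introduction

We study the exact cost of differential privacy (DP) in stochastic bandits with structure. Our starting point is the private matroid bandit of Chandak et al. (2023). There, a learner chooses a basis of $K$ out of $L$ base arms for each of $n$ users and observes the weights of the chosen arms. The sequence of bases must be insensitive to any one user. Chandak et al. proved logarithmic regret bounds, conjectured a lower bound, and tracked the ratio of the regret to $\ln n$ in experiments. We ask for the smallest possible limit of this ratio, for matroids and for other structures.

Consider a recommender that has settled on a slate of movies. It must keep exploring until it has excluded every environment in which this slate looks the same but is not the best one. Graves & Lai (1997) showed that the cheapest way to collect this evidence determines the optimal regret.

Privacy raises two difficulties. First, one user's feedback is evidence against many alternatives at once, so the privacy budget might have to be divided among them. Second, under approximate DP the learner can explore in randomly chosen rounds, which lowers the chance that any given user's data is read. More rounds are available late than early. The value of an observation therefore depends on when it is collected.

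Our contributions are as follows. They concern finitely many actions, compact observation spaces, and learners with regret $n^{o(1)}$ throughout the model class. The true environment is assumed to be *regular* (Definition 1), which includes having a unique optimal action.

1. **Pure privacy.** The optimal coefficient of $\ln n$ is the value $C_\varepsilon$ of a Graves–Lai program with a clipped divergence. One algorithm attains it without knowing $n$ (Theorems 1, 2 and 5). The budget never has to be divided. The result covers combinatorial semi-bandits with super arms of equal size and independent or dependent weights in $[0,1]$ whose means are below one.

2. **Approximate privacy.** For $\delta=n^{-\beta+o(1)}$ with $0<\beta\le1$, the optimal coefficient is the value $C_{\varepsilon,\beta}$ of a multi-stage program (Theorems 3, 4 and 5). The lower bound assumes that a user's outcomes for different actions can vary freely in the definition of privacy, as is standard for multi-armed bandits. The coefficient equals $C_\varepsilon$ whenever $\delta\le1/n$. It is strictly smaller for every $\beta<1$, unless pure privacy is already free.

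3. **Matroids.** For independent Bernoulli weights, with neighbouring datasets as defined by Chandak et al., the optimal regret at $\delta=n^{-\beta}$, $0<\beta\le 1$, is
$$C_\varepsilon\ln(1/\delta)+C_\infty\ln(n\delta)+o(\ln n).$$
Here $C_\infty$ is the non-private coefficient, and both constants are explicit (Theorem 6). To our knowledge, this is new even for two arms.

## 2 Differentially Private Structured Bandits

We first describe the learning problem and the privacy requirement. We then define the constants that appear in our theorems.

### 2.1 Structured Bandits

Let $\mathcal A$ be a finite set of actions. Each $A\in\mathcal A$ has a compact metric observation space $\mathcal Y_A$ and a continuous reward function $r_A:\mathcal Y_A\to\mathbb R$. An *environment* $\nu=(\nu_A)_{A\in\mathcal A}$ specifies a probability measure on each $\mathcal Y_A$. The learner knows a class $\mathcal M$ containing $\nu$. We write $Pf=\int f\,dP$.

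User $t$ holds a *record* $W_t\in\prod_A\mathcal Y_A$. Records are i.i.d., with $W_t(A)\sim\nu_A$. In round $t$ the learner chooses $A^t$, observes $W_t(A^t)$ and earns $r_{A^t}(W_t(A^t))$. With gaps $\Delta_A=\max_B\nu_Br_B-\nu_Ar_A$, the regret is
$$R_n(\nu)=\mathbb E\sum_{t=1}^n\Delta_{A^t}.\tag{1}$$
A learner may depend on $n$. It is *consistent* if $R_n(\nu)\le n^{o(1)}$ for every $\nu\in\mathcal M$. In all limits, the problem, the environment and $\varepsilon\in(0,\infty)$ are fixed.

Let $\mathrm{Alt}(A)$ be the set of environments in $\mathcal M$ in which $A$ is not optimal. If $\nu$ has a unique optimal action $A^*$, its *confusing* environments are
$$\Lambda(\nu)=\{\nu'\in\mathrm{Alt}(A^*):\nu'_{A^*}=\nu_{A^*}\}.$$

**Definition 1.** An environment $\nu\in\mathcal M$ is *regular* if it has a unique optimal action $A^*$ and the following holds. For every $\bar\nu$ in the weak closure of $\mathrm{Alt}(A^*)$ with $\bar\nu_{A^*}=\nu_{A^*}$, and every $\eta\in(0,1)$, some $\nu'\in\Lambda(\nu)$ satisfies $\nu'_A\ge(1-\eta)\bar\nu_A$ for all $A$.

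In a finite class, a unique optimal action is enough for regularity.

Our main example is the *semi-bandit*. The actions are $K$-element subsets of a set $E$ of $L$ base arms. A user has weights $w\in V^E$, where $V=\{0,1\}$ or $V=[0,1]$, with means $\bar w(e)$. Action $A$ reveals the weights in $A$ and pays their sum. The class consists of all laws of $w$, or of all product laws.

A semi-bandit environment with a unique optimal action and all means below one is regular. Indeed, the class is weakly closed, so any $\bar\nu$ as in Definition 1 belongs to it. Under $\bar\nu$, some $A\ne A^*$ is at least as good as $A^*$. If it is strictly better, take $\nu'=\bar\nu$. If it ties, some $e\in A\setminus A^*$ has mean below one. Resetting $w(e)$ to $1$ with probability $\eta$ then gives the required $\nu'$.

### 2.2 Differential Privacy

For a fixed sequence of records $W$, let $p_W$ be the law of $(A^1,\dots,A^n)$. Note that $p_W(a_1,\dots,a_n)$ depends on $W$ only through the entries $W_t(a_t)$.

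**Definition 2.** A learner is $(\varepsilon,\delta)$-DP if, for all $W,W'$ that differ in one round and all $\mathcal D\subseteq\mathcal A^n$,
$$p_W(\mathcal D)\le e^\varepsilon p_{W'}(\mathcal D)+\delta.\tag{2}$$
It is $\varepsilon$-DP if this holds with $\delta=0$.

For semi-bandits, Chandak et al. (2023) impose privacy only on records that come from weight vectors. Definition 2 implies that requirement, so our algorithms meet it. For $\delta=0$ the two are equivalent. It suffices to check (2) on one action sequence at a time, and any observations along one sequence can be realized by weight vectors (compare Azize & Basu, 2024). For $\delta>0$ we treat the weight-vector definition only for Bernoulli matroid bandits, in Section 5.

Adding $\mathrm{Lap}(b/\varepsilon)$ noise to a statistic of sensitivity $b$ is $\varepsilon$-DP, and post-processing preserves privacy (Dwork & Roth, 2014). We also use a baseline learner that treats the actions as unrelated arms with bounded rewards.

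**Fact 1** (Hu et al., 2021; Azize & Basu, 2022, Theorem 7). There is an $\varepsilon$-DP learner, `BASE`, that does not need the horizon and whose regret after $s$ rounds is at most $c_\nu\ln(s+1)$ in every environment $\nu$. The constant $c_\nu$ does not depend on $s$.

### 2.3 Regret Constants

Let $\operatorname{osc}f=\max f-\min f$. For $s\in(0,\infty]$, define the *clipped divergence*
$$D_s(P\|P')=\sup\{Pf-\ln P'e^f:\ f\text{ continuous},\ \operatorname{osc}f\le s\}.\tag{3}$$
As $s$ grows, $D_s$ increases to $D_\infty=\mathrm{KL}$ (Fact 2). The next lemma is proved in Appendix D.

**Lemma 1.** Let $s<\infty$.

(a) $D_s(P\|P')=\min_Q\{s\,\mathrm{TV}(P,Q)+\mathrm{KL}(Q\|P')\}$.

(b) $D_{\lambda s}\le\lambda D_s$ for $\lambda\ge1$, and $D_s(P\|P')>0$ if $P\ne P'$.

(c) If $g$ is continuous, $\operatorname{osc}g\le\rho$ and $P'g-Pg\ge\Delta>0$, then $D_s(P\|P')\ge\min\{s\Delta/(2\rho),\,2\Delta^2/\rho^2\}$.

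Fix $\nu$ with a unique optimal action. An *allocation* $x\in[0,\infty)^{\mathcal A}$ stands for $x_A\ln n$ plays of each action $A$. With the convention $0\cdot\infty=0$, put
$$\mathrm{cost}(x)=\sum_Ax_A\Delta_A,\qquad I_s(x,\nu')=\sum_Ax_AD_s(\nu_A\|\nu'_A).$$
The constant for pure privacy is
$$C_\varepsilon(\nu)=\inf\{\mathrm{cost}(x):\ I_\varepsilon(x,\nu')\ge1\text{ for all }\nu'\in\Lambda(\nu)\}.\tag{4}$$
It is finite by Lemma 1(c), since each confusing environment raises the mean of some $A\neq A^*$ by more than $\Delta_A$. Setting $\varepsilon=\infty$ gives the Graves–Lai constant $C_\infty(\nu)$.

For $\beta\in(0,1]$, let $C_{\varepsilon,\beta}(\nu)$ be the infimum of $\sum_{j=1}^{J+1}\mathrm{cost}(x^j)$ over all $J\ge1$ and all allocations $x^1,\dots,x^{J+1}$ such that, with $h=\beta/J$, every $\nu'\in\Lambda(\nu)$ satisfies
$$\sum_{j\le i}I_\varepsilon(x^j,\nu')\ge ih\qquad(i=1,\dots,J),\tag{5}$$
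$$\sup_{1\le\lambda_1\le\dots\le\lambda_J}\ \sum_{j\le J}\big[I_{\lambda_j\varepsilon}(x^j,\nu')-h(\lambda_j-1)\big]+I_\infty(x^{J+1},\nu')\ge1.\tag{6}$$

Stage $j$ represents exploration near round $n^{(j-1)h}$. Constraint (5) says that the learner must meet the pure-privacy requirement up to round $n^\beta=1/\delta$. Constraint (6) describes the final decision. It may clip the earlier data less tightly, at a price, and it need not clip data collected after round $1/\delta$.

Taking $i=J$ in (5) gives the first inequality below, and taking $J=1$, $\lambda_1=1$ gives the second:
$$\beta C_\varepsilon\le C_{\varepsilon,\beta}\le\beta C_\varepsilon+(1-\beta)C_\infty.\tag{7}$$
In particular, $C_{\varepsilon,1}=C_\varepsilon$.

## 3 Related Works

Lai & Robbins (1985) found the optimal regret coefficient for unrelated arms, and Graves & Lai (1997) extended it to structured problems. Later asymptotically optimal algorithms include those of Combes et al. (2017), Lattimore & Szepesvári (2017) and Dong & Ma (2023). From the last two we borrow the scheme of estimating, testing and falling back on a safe algorithm. Kveton et al. (2014) introduced matroid bandits, and Talebi & Proutiere (2016) obtained their non-private constant.

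Mishra & Thakurta (2015) began the study of private stochastic bandits, and Tossou & Dimitrakakis (2016) gave algorithms for approximate DP. Under pure DP, the optimal order of the regret follows from Shariff & Sheffet (2018) and Sajed & Sheffet (2019). Chen et al. (2020) studied private semi-bandits. Chandak et al. (2023) improved their upper bound for matroids and conjectured that a privacy cost of $\Omega(LK\ln(n)/\varepsilon)$ is necessary.

The closest work is Azize et al. (2025). For unrelated Bernoulli arms under pure DP, they prove the lower bound $C_\varepsilon$ and match it up to a factor that can be set arbitrarily close to one. Their information quantity is the Bernoulli case of Lemma 1(a). Our lower bound uses their idea of passing through an intermediate environment. Jourdan & Azize (2025) study the related problem of private best arm identification. If each user's own action is hidden from the observer, the non-private coefficient can be recovered (*The Price of Joint Differential Privacy in Bandits*, 2027). In our model all actions are visible.

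Several other ingredients are known. Canonne et al. (2019) showed that clipped likelihood ratios give optimal private tests of simple hypotheses, up to constant factors. Lemma 1(a) is an instance of the duality in Birrell et al. (2022). Algorithm 1 multiplies e-values (Vovk & Wang, 2021). Algorithm 2 combines amplification by sampling (Balle et al., 2018) with a form of truncated Laplace noise (Geng et al., 2020). Table 1 compares the resulting bounds.

**Table 1:** Coefficients of $\ln n$. Our entries hold at regular environments.

| Problem | Earlier private results | Optimal coefficient (ours) |
|---|---|---|
| Bernoulli arms, $\delta=0$ | $C_\varepsilon$, up to any factor above 1 (Azize et al., 2025) | $C_\varepsilon$ |
| Matroids, $\delta=0$ | $O(L/\Delta+\min\{K,\ln n\}LK/\varepsilon)$ (Chandak et al., 2023) | $C_\varepsilon$ |
| Bernoulli matroids, $\delta=n^{-\beta}$, $0<\beta\le1$ | | $\beta C_\varepsilon+(1-\beta)C_\infty$ |
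| Any class, Definition 2, $\delta\le1/n$ | | $C_\varepsilon$ |
| Any class, Definition 2, $\delta=n^{-\beta}$, $0<\beta<1$ | | $C_{\varepsilon,\beta}$ |

## 4 Algorithms and Analysis

Both algorithms guess the environment and then test the guess on fresh data. We begin with the parts they share.

**Plans.** For each $A$, fix a countable, uniformly dense subset of the continuous functions on $\mathcal Y_A$ with oscillation at most $\varepsilon$. Call its members *scores*. A *plan* consists of a candidate action $\hat A$, an integer $J\ge1$, rational allocations $x^1,\dots,x^{J+1}$, and a finite set of scores $\mathcal F_A$ for each action. Its cost is $\sum_j\mathrm{cost}(x^j)$. Define
$$I^{\mathcal F}_\lambda(x,\nu')=\sum_Ax_A\max\big(\{0\}\cup\{-\ln\nu'_Ae^{\lambda f}:f\in\mathcal F_A\}\big).$$
Given $\beta$, put $h=\beta/J$. The plan is *valid* if, for every $\nu'\in\mathrm{Alt}(\hat A)$,
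$$\sum_{j\le i}I_1^{\mathcal F}(x^j,\nu')>ih\qquad(i=1,\dots,J),\tag{8}$$
$$\sum_{j\le J+1}I^{\mathcal F}_{\lambda_j}(x^j,\nu')>1+h\sum_{j\le J}(\lambda_j-1)\quad\text{for some }1\le\lambda_1\le\dots\le\lambda_{J+1}.\tag{9}$$
When $\beta=1$ we use only plans with $J=1$ and $x^2=0$. There are countably many valid plans, and we fix a list of them. The list depends on $\mathcal M$, $\varepsilon$ and $\beta$, but not on any data.

**Selection.** For $m\ge1$, let $\ell=\ln(m+2)$. The procedure `SELECT`$(m)$ has three steps.

1. Keep the valid plans for which the position in the list, $J$, $\sum_A|\mathcal F_A|$ and $\sum_{j,A}x^j_A$ are all at most $\ell$.
2. For each function $f$ that is a score of a kept plan or a reward function, play the corresponding action $\lceil\sqrt m\rceil$ fresh times. Estimate the mean of $f$ by its average plus Laplace noise of scale $\operatorname{osc}f/(\varepsilon\lceil\sqrt m\rceil)$.
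3. Among kept plans whose scores all have estimates at least $2/\ell$, return one of least cost under the estimated gaps. If there is none, return nothing.

**Tests.** Test $(j,A)$ of a plan uses $N^j_A=\lceil mx^j_A+\sqrt m\rceil$ fresh observations $Y_1,Y_2,\dots$ of $A$ and a noise value $Z^j_A$. It *passes* if
$$\min_{f\in\mathcal F_A}\ \sum_{i\le N^j_A}f(Y_i)+Z^j_A\ge0.\tag{10}$$
A test with no scores always passes. The minimum in (10) has sensitivity at most $\varepsilon$, however many scores there are.

### 4.1 Pure Differential Privacy

Algorithm 1 works in epochs and uses the plans for $\beta=1$. It keeps a credit $G_A$ for each action and exploits an action while its credit is at least $\phi(t)=\ln t+\sqrt{\ln t}$.

> **Algorithm 1** `DP-GL`
>
> 1. Set $k\leftarrow0$ and $G_A\leftarrow0$ for all $A$. Initialize a copy of `BASE`.
> 2. Repeat the following, where $t$ is the next round.
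>    - If some $A$ has $G_A\ge\phi(t)$, play the first such action and discard the observation.
>    - Otherwise, if $k\le\ln t$, run an epoch. Set $k\leftarrow k+1$ and run `SELECT`$(k)$. If it returns a plan, run the tests $(1,A)$ for all $A$, with $m=k$ and independent $\mathrm{Lap}(1)$ noise. If all of them pass, add $k$ to $G_{\hat A}$. In every case, finish by subtracting 1 from each credit.
>    - Otherwise, give one round to `BASE`.

**Theorem 1.** Algorithm 1 is $\varepsilon$-DP.

*Proof.* Consider record sequences that differ in round $t$. The use made of each round is determined by the earlier noisy statistics.

If round $t$ belongs to an epoch, its observation enters exactly one noisy statistic, which is $\varepsilon$-DP. Given that statistic, nothing else depends on the observation.

If round $t$ does not belong to an epoch, it affects no statistic of any epoch. Condition on all these statistics, which fixes the schedule. The observation is then either discarded or read only by `BASE`, which is $\varepsilon$-DP. □

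**Theorem 2.** Algorithm 1 is consistent. At every regular $\nu$,
$$\limsup_{n\to\infty}R_n(\nu)/\ln n\le C_\varepsilon(\nu).$$

**Discussion.** The proof is in Appendix A. The algorithms of Chandak et al. (2023) privatize one mean per base arm and give each a budget of $\varepsilon/K$. Algorithm 1 spends only $o(\ln n)$ rounds on estimation at a regular environment. The rest of its exploration feeds the tests (10), in which a single noise variable serves all alternatives.

### 4.2 Approximate Differential Privacy

Let $\beta\in(0,1)$ and $\delta_n\ge n^{-\beta-o(1)}$. Algorithm 2 knows $n$ and uses
$$m=\max\{\ln n,\ \beta^{-1}\ln(1/\delta_n)\}+\sqrt{\ln n}=(1+o(1))\ln n.$$
It spreads the observations of each stage over a window that is as long as the evidence from earlier stages permits. Before committing, it inspects its own noise.

> **Algorithm 2** `ADP-GL`
>
> To *abort* means to run a fresh copy of `BASE` in all remaining rounds. Play stops after round $n$.
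>
> 1. Run `SELECT`$(m)$. Abort if it returns nothing.
> 2. Draw independent $Z^j_A\sim\mathrm{Lap}(1)$ for $j\le J$, and set $Z_A^{J+1}=0$. Let $N^j=\sum_AN^j_A$ and $\zeta_j=\sum_A|Z^j_A|$.
> 3. For $j=1,\dots,J+1$, let window $j$ be the next $N^j\lceil e^{(j-1)hm}\rceil$ rounds.
>    - Choose $N^j$ of these rounds uniformly at random, and use them to collect the observations for the tests $(j,A)$.
>    - In the other rounds, play $\hat A$ and discard the observation.
>    - At the end of the window, abort if one of its tests fails.
> 4. Abort unless
> $$\sum_{l=j}^J\zeta_l\le(J-j+1)hm\qquad\text{for all }j\le J.\tag{11}$$
> 5. Play $\hat A$ in all remaining rounds.

Let $\Sigma$ be a sum of at most $q=J|\mathcal A|$ independent standard exponential variables. Then $\mathbb Ee^{(1-1/m)\Sigma}\le m^q$. With $H=e\,m^q$, this gives
$$\mathbb P(\Sigma>z)\le He^{-z}\quad(z\le m),\qquad\mathbb E\big[e^\Sigma\mathbb 1\{\Sigma\le m\}\big]\le H.\tag{12}$$
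Since $J\le\ell$, we have $\ln H=O((\ln\ln n)^2)$.

**Theorem 3.** For all sufficiently large $n$, Algorithm 2 is $(\varepsilon,\delta_n)$-DP.

The threshold on $n$ does not depend on the data. Below it, one can simply run `BASE`.

*Proof.* Let the record sequences differ in round $t$. If `SELECT` uses this round, it enters one $\varepsilon$-DP estimate and we are done. Otherwise, condition on the output of `SELECT` and on the test rounds of all windows, which may be drawn in advance. If $t$ is not a test round, only `BASE` can read it, and (2) holds with $\delta=0$.

A round in window $j$ is a test round with probability at most $e^{-(j-1)hm}$. For $j=J+1$, this probability is at most $e^{-\beta m}\le\delta_n$, which suffices.

Now let $t$ be a test round in window $j\le J$. Consider the variant of the algorithm that omits the checks (11) with indices $1,\dots,j$. The remaining checks do not involve the noise of stage $j$. In this variant, round $t$ is read only by `BASE` if an earlier stage failed, and only through one statistic (10) otherwise. So the variant satisfies (2) with $\delta=0$ for this pair of inputs.

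By (12), the algorithm and the variant differ with probability at most $\gamma=JHe^{-(J-j+1)hm}$ on either input. Hence the algorithm satisfies (2), conditionally, with additive term $(1+e^\varepsilon)\gamma$. Averaging over the test rounds gives the additive term
$$(1+e^\varepsilon)JHe^{-\beta m}\le(1+e^\varepsilon)JHe^{-\beta\sqrt{\ln n}}\,\delta_n,$$
which is at most $\delta_n$ for large $n$. □

**Theorem 4.** Let $\beta\in(0,1)$ and $\delta_n\ge n^{-\beta-o(1)}$. Algorithm 2 is consistent. At every regular $\nu$,
$$\limsup_{n\to\infty}R_n(\nu)/\ln n\le C_{\varepsilon,\beta}(\nu).$$

**Discussion.** The proof is in Appendix B. The checks (11) are nested because the noise of an early stage protects users who were likely to be sampled. That noise may be cut off only far into its tail. A late user is unlikely to be sampled at all, so late noise can be cut off much sooner. The last stage needs no noise.

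### 4.3 Regret Lower Bound

**Theorem 5.** Let $\beta\in(0,1]$ and $0\le\delta_n\le n^{-\beta+o(1)}$. Let a learner be consistent and $(\varepsilon,\delta_n)$-DP in the sense of Definition 2. At every $\nu\in\mathcal M$ with a unique optimal action,
$$\liminf_{n\to\infty}R_n(\nu)/\ln n\ge C_{\varepsilon,\beta}(\nu).$$

Thus Theorems 2 and 4 are tight. With $\beta=1$, we see that Algorithm 1 is optimal at regular environments even among $(\varepsilon,1/n)$-DP learners. By (7), the exponent in this threshold is sharp whenever $C_\varepsilon>C_\infty$.

Ordinary group privacy does not prove the theorem. Datasets drawn from two environments differ in order $n$ records, although the learner reads only $O(\ln n)$ of the differences. The following lemma charges $\varepsilon$ only for differences that are read.

**Lemma 2.** Let a learner be $(\varepsilon,\delta)$-DP, let $W,W'$ be any record sequences, and let $\mathcal G\subseteq\mathcal A^n$ be nonempty. For $\mathbf a\in\mathcal A^n$, let $k_t(\mathbf a)$ count the rounds $s>t$ with $W_s(a_s)\ne W'_s(a_s)$. Put $k_t=\max_{\mathbf a\in\mathcal G}k_t(\mathbf a)$. Then
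$$p_W(\mathcal G)\le e^{\varepsilon k_0}p_{W'}(\mathcal G)+\delta\sum_{t:\,W_t\ne W'_t}e^{\varepsilon k_t}.$$

*Proof.* Let $p^t$ be the law of the actions when the first $t$ records come from $W$ and the others from $W'$. Define
$$\Phi_t=\sum_{\mathbf a\in\mathcal G}e^{\varepsilon k_t(\mathbf a)}p^t(\mathbf a).$$
A sequence with $W_t(a_t)=W'_t(a_t)$ contributes equally to $\Phi_t$ and $\Phi_{t-1}$. The other sequences have $k_{t-1}(\mathbf a)=k_t(\mathbf a)+1$.

Integrating (2) over level sets gives $p^tg\le e^\varepsilon p^{t-1}g+\delta\max g$ for every $g\ge0$. Apply this to the function that equals $e^{\varepsilon k_t(\mathbf a)}$ on those other sequences in $\mathcal G$ and is zero elsewhere. We obtain $\Phi_t\le\Phi_{t-1}+\delta e^{\varepsilon k_t}$. If $W_t=W'_t$, then $\Phi_t=\Phi_{t-1}$. Finally, $\Phi_n=p_W(\mathcal G)$ and $\Phi_0\le e^{\varepsilon k_0}p_{W'}(\mathcal G)$. □

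Bounding every $k_t$ by $k_0$ would lose a factor of $n$ in $\delta$. We avoid this loss by an induction over time scales. A consistent learner must have collected about $\ln t$ units of evidence by round $t$. That early evidence is not counted in $k_t$, which compensates for the number of rounds up to $t$. Appendix C gives the details.

## 5 Matroid Bandits

Let $\mathcal A$ be the set of bases of a matroid. We discard loops, since they are never played. Suppose that the optimal basis $A^*$ is unique and that all means are below one. For $e\notin A^*$, define
$$\tau_e=\min\{\bar w(a):a\in A^*,\ A^*-a+e\in\mathcal A\},\qquad\Delta_e=\tau_e-\bar w(e)>0.$$
Let $A_e$ be a basis $A^*-a+e$ that attains the minimum. For Bernoulli laws with means $p<q$, the divergence (3) is
$$d_s(p,q)=\sup_{0\le\theta\le s}\{-\theta p-\ln(1-q+qe^{-\theta})\}.$$
It is increasing in $q$, and $d_\infty$ is the binary KL-divergence.

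**Theorem 6.** Consider the class of independent Bernoulli weights, at an environment as above, with privacy required for neighbouring sequences of weight vectors. Let $\delta_n=n^{-\beta+o(1)}$ with $0<\beta<1$, or let $\delta_n\le n^{-1+o(1)}$ and $\beta=1$. Every consistent $(\varepsilon,\delta_n)$-DP learner has
$$\liminf_{n\to\infty}\frac{R_n}{\ln n}\ge\sum_{e\notin A^*}\Delta_e\left(\frac{\beta}{d_\varepsilon(\bar w(e),\tau_e)}+\frac{1-\beta}{d_\infty(\bar w(e),\tau_e)}\right).$$
Algorithm 1 (for $\beta=1$) and Algorithm 2 (for $\beta<1$) attain this limit.

*Proof.* *Upper bound.* A basis that is not optimal can be improved by one exchange. So in every confusing environment, some $e\notin A^*$ has mean above $\tau_e$. For $s\in\{\varepsilon,\infty\}$, the allocation $x_{A_e}=1/d_s(\bar w(e),\tau_e)$ is therefore feasible for the program defining $C_s$. Now apply (7) and Theorems 2 and 4.

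*Lower bound.* For each basis $A$, there is a bijection $\sigma:A\setminus A^*\to A^*\setminus A$ such that every $A^*-\sigma(e)+e$ is a basis (Brualdi, 1969). Hence $R_n\ge\sum_{e\notin A^*}\Delta_e\mathbb E T_e$, where $T_e$ counts the rounds in which $e$ is played.

Fix $e\notin A^*$ and consider a problem with two actions. One pays the constant $\tau_e$. The other reveals and pays a Bernoulli weight whose mean lies in $\{\bar w(e)\}\cup(\tau_e,1]$. A matroid learner gives a learner for this problem: simulate the other base arms from $\nu$, and choose the Bernoulli action exactly when $e\in A^t$. This learner satisfies Definition 2. It is consistent, because every basis without $e$ is suboptimal when the mean of $e$ exceeds $\tau_e$.

By Theorem 5, it remains to bound the program (5)–(6) for this problem, where each $x^j$ is a number. Fix an alternative mean $q\in(\tau_e,1)$ and write $d_s=d_s(\bar w(e),q)$. By (5), the surpluses $S_i=\sum_{j\le i}x^j-ih/d_\varepsilon$ are nonnegative. The numbers $d_{\lambda_j\varepsilon}$ are nondecreasing in $j$, so summation by parts gives
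$$\sum_{j\le J}(x^j-h/d_\varepsilon)\,d_{\lambda_j\varepsilon}\le S_Jd_\infty.$$
Lemma 1(b) gives $(h/d_\varepsilon)d_{\lambda_j\varepsilon}\le h\lambda_j$. Thus (6) implies $\beta+(S_J+x^{J+1})d_\infty\ge1$, that is,
$$\sum_{j\le J+1}x^j\ge\frac\beta{d_\varepsilon}+\frac{1-\beta}{d_\infty}.$$
Let $q\downarrow\tau_e$, multiply by $\Delta_e$, and sum over $e$. □

**Discussion.** For general weights in $[0,1]$, independent or not, the same bases $A_e$ and Lemma 1(c) give
$$C_\varepsilon\le\sum_{e\notin A^*}\max\{2/\varepsilon,\ 1/(2\Delta_e)\}.$$
So with a unique optimal basis and means below one, the factor $K$ conjectured by Chandak et al. (2023) does not appear in the coefficient of $\ln n$.

As an example, the synthetic instance of Chandak et al. has pairs $(\bar w(e),\tau_e)$ equal to $(0.2,0.6)$, $(0.3,0.6)$ and $(0.4,0.8)$. Its non-private coefficient is about $3.87$. At their value $\varepsilon=2$ the optimal coefficient is the same, because each supremum defining $d_\infty$ is attained at some $\theta\le\ln6<2$. At $\varepsilon=0.1$, it is about $30.9$ for every $\delta\le1/n$ and about $17.4$ for $\delta=n^{-1/2}$.

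## 6 Conclusions and Future Directions

We have found the optimal regret coefficient at regular environments of finite-action structured bandits, under Definition 2 with $\delta=0$ or with polynomially small $\delta$. Three questions remain open. First, our algorithms enumerate valid plans, and we do not know for which structures the same constants are attainable in polynomial time with good finite-time bounds. Second, we do not determine the coefficient when several actions are optimal. Third, for general semi-bandits with $\delta>0$, requiring privacy only on weight vectors may allow a coefficient below $C_{\varepsilon,\beta}$. Theorem 6 rules this out only for Bernoulli matroid bandits.

# Appendices

## A Regret Analysis of Algorithm 1

Both regret proofs use the following properties of selection and testing.

**Lemma 3.** Fix $\beta\in(0,1]$.

(a) `SELECT`$(m)$ uses $O(\ell^2\sqrt m)$ rounds. The tests of the returned plan use $O(m\ell)$ observations. Collecting them incurs regret at most $m$ times the cost of the plan, plus $O(\ell\sqrt m)$.

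(b) In any environment $\nu'$, with independent $\mathrm{Lap}(1)$ noise, all tests of stage $j$ pass with probability at most $\exp(-mI_1^{\mathcal F}(x^j,\nu'))$. For fixed noise values and any $\lambda\ge1$, they all pass with probability at most $\exp(\lambda\sum_A|Z_A^j|-mI^{\mathcal F}_\lambda(x^j,\nu'))$.

(c) Let $\nu$ be regular. With probability $1-O(\ell^6/\sqrt m)$, `SELECT`$(m)$ returns a *good* plan. This means that $\hat A=A^*$, the cost is at most $C_{\varepsilon,\beta}(\nu)+o(1)$, and every score has mean at least $1/\ell$. Given a good plan, all tests pass with probability $1-O(\ell^4/\sqrt m)$, whether the noise is $\mathrm{Lap}(1)$ or zero.

*Proof of Theorem 2.* Each epoch uses fresh observations and fresh noise. We may therefore generate the outcomes of epochs $1,2,\dots$ in advance, independently of each other and of the run of `BASE`. Let $G_A(k)$ be the credit of $A$ after $k$ epochs. We bound three sources of regret.

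*Exploitation.* Let $A$ be suboptimal in $\nu\in\mathcal M$. By (8) and Lemma 3(b), epoch $k$ adds $k$ to $G_A$ with probability at most $e^{-k}$. Hence $\mathbb Ee^{G_A(k)}\le(2/e)^k$, and
$$\mathbb P(G_A(k)\ge\phi(t)\text{ for some }k\ge0)\le4e^{-\phi(t)}.$$
This is summable in $t$, so exploitation contributes $O(1)$.

By round $n$, at most $1+\ln n$ epochs have started. Their total length is polylogarithmic in $n$ by Lemma 3(a), and `BASE` contributes $O(\ln n)$. This proves consistency. From now on, let $\nu$ be regular.

*Epochs.* By Lemma 3(a) and (c), the expected regret $\rho_k$ of epoch $k$ is at most $(C_\varepsilon+o(1))k$. Moreover, epoch $k$ adds $k$ to $G_{A^*}$ with probability $1-o(1)$. So $\mathbb EG_{A^*}(k)=(1-o(1))k^2/2$. For fixed $\eta\in(0,1)$ and large $k$, Hoeffding's inequality gives
$$\mathbb P\big(G_{A^*}(k)<(1-\eta)k^2/2\big)\le e^{-\eta^2k/8}.\tag{13}$$
Epoch $k+1$ starts by round $n$ only if $G_{A^*}(k)<\phi(n)$. By independence, the epochs contribute at most
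$$\sum_{k\ge0}\rho_{k+1}\,\mathbb P\big(G_{A^*}(k)<\phi(n)\big).$$
By (13), the terms with $(1-\eta)k^2/2\ge\phi(n)$ sum to $O(1)$. The other terms sum to at most $(C_\varepsilon+o(1))\phi(n)/(1-\eta)$.

*Baseline.* If `BASE` is used in round $t$ after $k$ epochs, then $t<e^k$ and $G_{A^*}(k)<\phi(t)\le2k$. Let $k^*$ be the last $k$ with $G_{A^*}(k)<2k$. Then $\mathbb Ek^*<\infty$ by (13), and `BASE` receives at most $e^{k^*}$ rounds. Its run is independent of $k^*$, so it contributes $O(1)$ by Fact 1.

Since $\phi(n)/\ln n\to1$, letting $\eta\to0$ completes the proof. □

**Lemma 4.** Let $\nu$ be regular, $\beta\in(0,1]$ and $\eta>0$. There is a valid plan of cost at most $C_{\varepsilon,\beta}(\nu)+\eta$ whose scores all have positive mean under $\nu$.

*Proof.* Take $\hat A=A^*$ and a solution of (5)–(6) of cost below $C_{\varepsilon,\beta}+\eta$. For $\beta=1$, take $J=1$ and $x^2=0$, with $x^1$ feasible for (4). Let $\mathcal K$ be the weak closure of $\mathrm{Alt}(A^*)$. It is compact.

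If $\nu'_A\ge(1-\eta')\bar\nu_A$, then (3) gives
$$D_s(\nu_A\|\bar\nu_A)\ge D_s(\nu_A\|\nu'_A)+\ln(1-\eta')\qquad\text{for all }s\in(0,\infty].$$
By regularity, (5) and (6) therefore hold at every $\bar\nu\in\mathcal K$ with $\bar\nu_{A^*}=\nu_{A^*}$. Multiply the allocations by a factor slightly above one and round them up to rationals. These constraints become strict, and the cost stays below $C_{\varepsilon,\beta}+\eta$.

Next, for $\lambda\ge1$,
$$\sup\{-\ln\bar\nu_Ae^{\lambda f}:\ f\text{ a score},\ \nu_Af>0\}\ge D_{\lambda\varepsilon}(\nu_A\|\bar\nu_A).\tag{14}$$
To see this, take a continuous $g$ with $\operatorname{osc}g\le\lambda\varepsilon$, approximate $(g-\nu_Ag+\eta')/\lambda$ by scores, and let $\eta'\downarrow0$.

We claim that, for each $\bar\nu\in\mathcal K$, we can satisfy (8) and (9) at $\bar\nu$ by choosing finitely many scores of positive mean and adding an integer to $x^1_{A^*}$. There are two cases.

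- If $\bar\nu_{A^*}=\nu_{A^*}$, use the strict constraints and (14), with $\lambda_{J+1}$ large.
- Otherwise, $D_\varepsilon(\nu_{A^*}\|\bar\nu_{A^*})>0$. One score and a large $x^1_{A^*}$ then give $I_1^{\mathcal F}(x^1,\bar\nu)>1$. This implies (8), and it implies (9) with all $\lambda_j=1$.

Scores are continuous, so these strict inequalities persist on a neighbourhood of $\bar\nu$. They also persist when scores are added or $x^1_{A^*}$ grows. Take a finite subcover of $\mathcal K$, the union of its score sets, and the largest of its integers. The resulting plan is valid. Its cost is unchanged because $\Delta_{A^*}=0$. □

*Proof of Lemma 3.* Part (a) follows from the size limits in `SELECT`.

For (b), a $\mathrm{Lap}(1)$ variable satisfies $\mathbb P(Z\ge z)\le e^{-z}$ for every real $z$. So for each $f\in\mathcal F_A$, test $(j,A)$ passes with probability at most $(\nu'_Ae^f)^{N_A^j}$. For fixed noise, Markov's inequality gives the bound $e^{\lambda|Z_A^j|}(\nu'_Ae^{\lambda f})^{N_A^j}$. In each case, take the best of these bounds and the trivial bound 1. Then use $N^j_A\ge mx^j_A$ and multiply over $A$.

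For (c), there are $O(\ell^2)$ estimates, each unbiased and with variance $O(1/\sqrt m)$. By Chebyshev's inequality, they are all within $\ell^{-2}$ of their means with probability $1-O(\ell^6/\sqrt m)$. Assume this event.

For large $m$, the plan of Lemma 4 is kept and its scores have estimates at least $2/\ell$. Every estimated cost is within $2/\ell$ of the true cost. Since $\eta$ in Lemma 4 is arbitrary, the returned plan has cost at most $C_{\varepsilon,\beta}+o(1)$, where the error term is deterministic.

The scores of the returned plan have means at least $2/\ell-\ell^{-2}\ge1/\ell$. Jensen's inequality then gives $I_1^{\mathcal F}(x^1,\nu)=0$. By (8), $\nu\notin\mathrm{Alt}(\hat A)$, so $\hat A=A^*$.

Finally, consider one score in a test with $N\ge\sqrt m$ observations. Its noisy sum has mean at least $N/\ell$ and variance at most $\varepsilon^2N+2$. It is therefore negative with probability $O(\ell^2/\sqrt m)$. There are at most $\ell(\ell+1)$ such sums. □

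## B Regret Analysis of Algorithm 2

*Proof of Theorem 4.* Fix $\nu\in\mathcal M$. We first show that, given any output of `SELECT`, the expected regret is $O(m\ell)$. Selection, the test rounds and `BASE` contribute $O(m\ell)$ by Lemma 3(a) and Fact 1. The other rounds play $\hat A$, so we may assume $\nu\in\mathrm{Alt}(\hat A)$.

By (8) and Lemma 3(b), window $j$ is reached with probability at most $e^{-(j-1)hm}$. Its length is at most $2N^je^{(j-1)hm}$. The expected number of rounds spent in windows is thus at most $2\sum_jN^j=O(m\ell)$.

It remains to bound the probability of reaching step 5. Take $\lambda_1,\dots,\lambda_{J+1}$ from (9), applied to $\nu$. Put $\lambda_0=1$ and $\Sigma=\sum_{j\le J}\zeta_j$. If (11) holds, then $\Sigma\le m$ and
$$\sum_{j\le J}\lambda_j\zeta_j=\Sigma+\sum_{j\le J}(\lambda_j-\lambda_{j-1})\sum_{l=j}^J\zeta_l\le\Sigma+hm\sum_{j\le J}(\lambda_j-1).$$
For such noise values, Lemma 3(b) and (9) show that all tests pass with probability at most $e^{\Sigma-m}$. By (12), step 5 is reached with probability at most $He^{-m}$, which is at most $1/n$ for large $n$. This step therefore contributes $O(1)$. The claimed bound follows, and so does consistency.

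Now let $\nu$ be regular. By Lemma 3(c), outputs of `SELECT` that are not good plans contribute $O(m\ell)\cdot O(\ell^6/\sqrt m)=o(m)$.

Given a good plan, selection and testing cost at most $(C_{\varepsilon,\beta}+o(1))m$, and playing $\hat A$ is free. A test fails with probability $o(1)$. The checks (11) fail with probability at most $\mathbb E\Sigma/(hm)=O(\ell^2/m)$. So `BASE` is started with probability $o(1)$ and contributes $o(\ln n)$. Since $m/\ln n\to1$, the theorem follows. □

## C Proof of the Lower Bound

In this appendix, allocations and families $Q=(Q_A)$ of probability measures are indexed by the actions $A\ne A^*$. For a given $\nu'\in\Lambda(\nu)$, write
$$u(x,Q)=\varepsilon\sum_Ax_A\mathrm{TV}(\nu_A,Q_A),\qquad v(x,Q)=\sum_Ax_A\mathrm{KL}(Q_A\|\nu'_A).$$
By Lemma 1(a), $I_{\lambda\varepsilon}(x,\nu')=\min_Q\{\lambda u(x,Q)+v(x,Q)\}$.

Fix $J\ge2$ and $h=\beta/J$. Put $\alpha_j=jh$ for $j<J$, and $\alpha_J=1$. Split the rounds into consecutive blocks $B_1,\dots,B_J$, where $B_j$ ends at round $\lfloor n^{\alpha_j}\rfloor$.

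A *profile* is a list $z=(z^1,\dots,z^J)$ of strictly positive allocations. Let $\mathcal E_i(z)$ be the event that, for every $j\le i$, each $A\ne A^*$ is played at most $z^j_A\ln n$ times in $B_j$. Call $z$ *reachable* if $\limsup_n\mathbb P_\nu(\mathcal E_J(z))>0$.

**Lemma 5.** Under the assumptions of Theorem 5, let $z$ be a profile, $\nu'\in\Lambda(\nu)$ and $i\le J$. Let $Q^1,\dots,Q^i$ be families of measures, and put $u_j=u(z^j,Q^j)$ and $v_j=v(z^j,Q^j)$. Suppose that

1. $\sum_{j\le i}(u_j+v_j)<\alpha_i$;
2. for each $j\le i$, either $Q^j=\nu$ or $\alpha_j+\sum_{l=j}^iu_l<\beta$.

Then $z$ is not reachable.

**Lemma 6.** Let $\Psi$ be the supremum in (6) for given $x^1,\dots,x^J$ and $\nu'$. If $\Psi<\infty$, there are $Q^1,\dots,Q^J$ such that
$$\sum_{j\le J}\big[u(x^j,Q^j)+v(x^j,Q^j)\big]\le\Psi,\qquad\sum_{l=j}^Ju(x^l,Q^l)\le(J-j+1)h\quad(j\le J).$$

*Proof of Theorem 5.* Assume that $c=\liminf R_n(\nu)/\ln n$ is finite, and fix $\eta>0$.

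*Step 1: a cheap reachable profile.* By Markov's inequality, the event $\sum_t\Delta_{A^t}\le(c+\eta)\ln n$ has probability bounded away from zero along a subsequence. All suboptimal actions have positive gaps, so on this event their counts divided by $\ln n$ lie in a bounded set. The event is thus covered by finitely many events $\mathcal E_J(z)$, where the profiles do not depend on $n$ and satisfy $\sum_j\mathrm{cost}(z^j)\le c+2\eta$. One of these profiles is reachable. Call it $z$.

*Step 2: induction over time scales.* Fix $\nu'\in\Lambda(\nu)$ and let $F_i=\sum_{j\le i}I_\varepsilon(z^j,\nu')$, with $F_0=0$. We claim that $F_i\ge ih$ for all $i\le J-1$.

Suppose not, and let $i$ be the first index at which the claim fails. Choose each $Q^j$ so that $u_j+v_j=I_\varepsilon(z^j,\nu')$. Condition 1 of Lemma 5 holds because $F_i<ih$. Condition 2 holds because, for $j\le i$,
$$\alpha_j+\sum_{l=j}^iu_l\le jh+F_i-F_{j-1}<jh+ih-(j-1)h=(i+1)h\le\beta.$$
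Lemma 5 then contradicts the reachability of $z$.

*Step 3: a feasible solution.* Fix an allocation $x^\circ$ that is feasible for (4). Define
$$x^1=hx^\circ,\qquad x^{j+1}=(1+\eta)z^j\quad(j=1,\dots,J).$$
Constraint (5) follows from Step 2.

Suppose that (6) fails for some $\nu'\in\Lambda(\nu)$, so that $\Psi+I_\infty(x^{J+1},\nu')<1$. Take $Q^1,\dots,Q^J$ from Lemma 6. Apply Lemma 5 with $i=J$, using $Q^{j+1}$ in block $j<J$ and $\nu$ in block $J$. The sum in condition 1 is at most $\Psi+I_\infty(x^{J+1},\nu')<1$. For $j<J$,
$$\sum_{l=j}^{J-1}u(z^l,Q^{l+1})\le\frac{(J-j)h}{1+\eta}<\beta-\alpha_j,$$
so condition 2 also holds. This again contradicts reachability.

Hence the allocations are feasible, and
$$C_{\varepsilon,\beta}\le h\,\mathrm{cost}(x^\circ)+(1+\eta)(c+2\eta).$$
Let $J\to\infty$ and $\eta\to0$. □

*Proof of Lemma 5.* Write $\mathcal E=\mathcal E_i(z)$. Since $\mathcal E_J(z)\subseteq\mathcal E$, it suffices to show that $\mathbb P_\nu(\mathcal E)\to0$. The $v_j$ are finite and $z$ is positive, so $Q^j_A\ll\nu'_A$. Choose $\eta>0$ so small that the strict inequalities in conditions 1 and 2 remain true when every $u_j$ and $v_j$ is increased by $\eta$.

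*Coupling.* Build two random record sequences $W,W'$. For $t\in B_j$ with $j\le i$, and $A\ne A^*$, draw $(W_t(A),W'_t(A))$ from a maximal coupling of $\nu_A$ and $Q^j_A$. For all other $(t,A)$, let $W_t(A)=W'_t(A)\sim\nu_A$. All pairs are independent.

Let $\mathcal G=\mathcal G(W,W')$ be the set of action sequences $\mathbf a\in\mathcal E$ such that, for every $j\le i$,
$$\varepsilon\,\#\{t\in B_j:W_t(a_t)\ne W'_t(a_t)\}\le(u_j+\eta)\ln n,\tag{15}$$
$$\sum_{t\in B_j:\,a_t\ne A^*}\ln\frac{dQ^j_{a_t}}{d\nu'_{a_t}}\big(W'_t(a_t)\big)\le(v_j+\eta)\ln n.\tag{16}$$

Run the learner on $W$. For each $j$ and $A\neq A^*$, the pairs in the rounds of $B_j$ where it plays $A$ form an initial segment of an i.i.d. sequence. On $\mathcal E$, this segment has length at most $z^j_A\ln n$. The indicator counted in (15) and the summand in (16) are integrable, with nonnegative means $\mathrm{TV}(\nu_A,Q^j_A)$ and $\mathrm{KL}(Q^j_A\|\nu'_A)$. For such variables, the strong law shows that the largest of the first $N$ partial sums, divided by $N$, converges to the mean. Therefore
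$$\mathbb E\,p_W(\mathcal G)\ge\mathbb P_\nu(\mathcal E)-o(1).$$

*Privacy.* Apply Lemma 2 for each fixed pair $(W,W')$. Blocks with $Q^j=\nu$ have $W_t=W'_t$. Using (15) and $|B_j|\le n^{\alpha_j}$, we get
$$p_W(\mathcal G)\le n^{\sum_{j\le i}(u_j+\eta)}\,p_{W'}(\mathcal G)+\delta_n\sum_{j\le i:\,Q^j\ne\nu}n^{\alpha_j+\sum_{l=j}^i(u_l+\eta)}.$$
The last term is $o(1)$ by condition 2.

*Change of measure.* Since $\nu_{A^*}=\nu'_{A^*}$, the log-likelihood ratio of the run on $W'$ against a run in $\nu'$, over the first $i$ blocks, is the sum over $j$ of the left sides of (16). Hence
$$\mathbb E\,p_{W'}(\mathcal G)\le n^{\sum_{j\le i}(v_j+\eta)}\,\mathbb P_{\nu'}(\mathcal E).$$

*Consistency.* On $\mathcal E$, the learner plays $A^*$ at least $n^{\alpha_i}-O(\ln n)$ times. This action is suboptimal in $\nu'$, so consistency gives $\mathbb P_{\nu'}(\mathcal E)\le n^{-\alpha_i+o(1)}$.

Combining the four bounds,
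$$\mathbb P_\nu(\mathcal E)\le n^{\sum_{j\le i}(u_j+v_j+2\eta)-\alpha_i+o(1)}+o(1),$$
which tends to zero by condition 1. □

*Proof of Lemma 6.* Let $\mathcal S\subseteq\mathbb R^{J+1}$ be the set of $(s,b_1,\dots,b_J)$ for which some $Q^1,\dots,Q^J$ satisfy
$$\sum_j\big[u(x^j,Q^j)+v(x^j,Q^j)\big]\le s,\qquad\sum_{l\ge j}u(x^l,Q^l)\le b_j\quad(j\le J).$$
This set is nonempty, lies in the nonnegative orthant, and is closed upwards. It is convex and closed, because TV and KL are convex and weakly lower semicontinuous in $Q$, and the measures range over a weakly compact set.

Suppose that the point with $s=\Psi$ and $b_j=(J-j+1)h$ is not in $\mathcal S$. Strict separation gives $\gamma,\kappa_1,\dots,\kappa_J\ge0$ with
$$\inf_{\mathcal S}\Big(\gamma s+\sum_j\kappa_jb_j\Big)>\gamma\Psi+h\sum_j\kappa_j(J-j+1).$$
Since $s\ge0$ on $\mathcal S$, a small increase of $\gamma$ preserves this inequality. We may therefore assume $\gamma>0$ and rescale to $\gamma=1$.

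Put $\lambda_j=1+\kappa_1+\dots+\kappa_j$. The left side equals $\sum_jI_{\lambda_j\varepsilon}(x^j,\nu')$, and the right side equals $\Psi+h\sum_j(\lambda_j-1)$. This contradicts the definition of $\Psi$. □

## D Properties of the Clipped Divergence

*Proof of Lemma 1.* (a) The set $\mathcal Q=\{Q:\mathrm{KL}(Q\|P')\le s\}$ is convex and weakly compact. If $\operatorname{osc}f\le s$, the maximizer in Fact 2 has density at most $e^s$ with respect to $P'$, so it lies in $\mathcal Q$. By Facts 2 and 3,
$$D_s(P\|P')=\sup_{\operatorname{osc}f\le s}\ \min_{Q\in\mathcal Q}\{Pf-Qf+\mathrm{KL}(Q\|P')\}=\min_{Q\in\mathcal Q}\{s\,\mathrm{TV}(P,Q)+\mathrm{KL}(Q\|P')\}.$$
A measure outside $\mathcal Q$ gives a value above $s$, while $Q=P'$ gives a value at most $s$. So the restriction to $\mathcal Q$ can be dropped.

(b) Both statements follow from (a). For the second, a minimum of zero forces $P=Q=P'$.

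(c) Take $f=-\theta g$ with $\theta=\min\{s/\rho,\,4\Delta/\rho^2\}$. Hoeffding's lemma gives $\ln P'e^{-\theta g}\le-\theta P'g+\theta^2\rho^2/8$. Hence $D_s(P\|P')\ge\theta\Delta-\theta^2\rho^2/8\ge\theta\Delta/2$. □

**Fact 2** (Variational formulas; Dupuis & Ellis, 1997, Section 1.4). On a compact metric space, $\mathrm{KL}(P\|P')=\sup_f\{Pf-\ln P'e^f\}$, where $f$ ranges over continuous functions. For continuous $f$, we have $\ln P'e^f=\max_Q\{Qf-\mathrm{KL}(Q\|P')\}$, and the maximum is attained at $dQ\propto e^f\,dP'$.

**Fact 3** (Sion, 1958). Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. Let $F:X\times Y\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second. Then $\min_X\sup_YF=\sup_Y\min_XF$.
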